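# Spectral Schedules: Instance-Optimal Gaussian Sampling with the Sharp Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becker, Kargin, Hassibi, Ozdaglar and Parrilo showed that oblivious score-span algorithms need $\Theta(\log\kappa\,\log(\sqrt d/\varepsilon))$ exact score queries for the hardest Gaussian of condition number $\kappa$. We determine the complexity separately for each precision spectrum, over all adaptive randomized algorithms, and with its leading constant. At fixed total-variation accuracy it equals $R/2+O(\log\kappa\,\log(2R\log\kappa))$, where $R$ is the numerical rank of an explicit Cauchy matrix built from the spectrum. It is attained by the update rule of their sampler, Zoloflow, under a *spectral schedule* whose clock is an average of trigonometric clocks. It follows that no algorithm improves on the worst-case leading constant of Zoloflow, while power-law spectra cost asymptotically half as much as the worst case. When the spectrum is unknown, $O(R+\log\kappa\,\log\log(4\kappa))$ expected queries suffice to learn such a schedule, or to produce an exact sample.

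## 1 Introduction

A sampler built on stochastic interpolants (Albergo et al., 2025) turns noise into data by evaluating the scores of noisy versions of the target. These evaluations dominate its cost. Gaussian targets are the basic setting in which one can hope to compute the smallest possible cost.

For $\mathcal N(0,\Lambda^{-1})$ with $I_d\preceq\Lambda\preceq\kappa I_d$, Becker et al. (2026, Theorem 4.4) obtained the rate $\Theta(\log\kappa\,\log(\sqrt d/\varepsilon))$. Their lower bound covers linear updates with coefficients fixed in advance. It also concerns only the worst target, so it does not distinguish a spectrum that fills $[1,\kappa]$ from one that is clustered or follows a power law. We therefore ask:

> *How many score queries does a given spectrum require when the algorithm is unrestricted, and can this number be reached without knowing the spectrum?*

### 1.1 Contributions

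**1. The complexity of each spectrum.** Up to an explicit additive remainder, the answer is half the numerical rank of a Cauchy matrix (Theorem 4.2). The lower bound holds for adaptive, nonlinear, randomized algorithms that are told all the eigenvalues, and for every error $\varepsilon<1$.

**2. Optimal schedules and sharp constants.** The upper bound needs only a change of schedule in Zoloflow. Over all spectra in $[1,\kappa]$, the threshold is $\log d/(4\log\rho_\kappa)$, where $\rho_\kappa$ is Zolotarev's rate. For the spectrum $\lambda_k=k^p$ it is asymptotically half of this (Corollaries 4.3 and 4.4).

**3. Adaptation to an unknown spectrum.** One pilot run finds a schedule that meets the upper bound. The same run yields an exact sampler that competes, on every spectrum, with the best algorithm designed for that spectrum (Theorem 5.2).

Scores are exact throughout, and only queries are counted. The proofs are in the appendices.

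### 1.2 Related Work

**Gaussian sampling from smoothed scores.** Liu (2026) observed that these queries are resolvents, obtained a logarithmic dependence on $\kappa$, and left lower bounds for exact queries open. Becker et al. (2026) settled the worst case for oblivious score-span algorithms, and their estimates also give the constant within that class. We use their update rule. Sabour et al. (2024) derived the rescaled trigonometric clock for isotropic Gaussians, and Benita et al. (2025) fit schedules to a spectrum for a fixed solver.

**Lower bounds for adaptive algorithms.** For gradient queries, Chewi et al. (2024) reduced adaptive algorithms to block Krylov methods through a random rotation. OpenAI (2026) and Zhou and Suzuki (2026) reveal the rotation gradually and then apply a separating statistic. Our proof starts in the same way. It must then handle adaptively chosen poles and a spectrum that we cannot choose, without losing a constant factor in the degree. For general targets with approximate scores, the complexity is $\widetilde\Theta(\sqrt d)$ (Xun and Price, 2026; Chen et al., 2026).

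**Rational and low-rank approximation.** Our approximants have the form introduced by Newman (1964), and Lemma C.4 is a Green-function comparison in the style of Gonchar (1969). Lemma 3.4 combines the singular-value bounds of Beckermann and Townsend (2017) with volume sampling (Deshpande et al., 2006). The weights in Lemma C.2 come from Cohen et al. (2015). Rational Krylov methods are known to benefit from the eigenvalue distribution (Beckermann and Güttel, 2012) and from adaptive poles (Druskin and Simoncini, 2011).

## 2 Preliminaries

### 2.1 Stochastic Interpolants

A variance-preserving schedule satisfies $\alpha_t^2+\beta_t^2=1$. Its signal-to-noise ratio $\gamma(t)=\beta_t^2/\alpha_t^2$ increases from $0$ to $\infty$ on $(0,1)$. For independent $z\sim\mathcal N(0,I_d)$ and $x_1\sim\mathcal N(0,\Lambda^{-1})$, the score $s_t$ of $\alpha_tz+\beta_tx_1$ satisfies
$$s_t(x)=-(\alpha_t^2I+\beta_t^2\Lambda^{-1})^{-1}x,\qquad x+\alpha_t^2s_t(x)=\gamma(t)\,(\Lambda+\gamma(t)I)^{-1}x .$$
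A score query is thus equivalent to evaluating $(\Lambda+\gamma I)^{-1}x$ at a chosen $\gamma>0$ and $x\in\mathbb R^d$.

### 2.2 Problem Setup

**Assumption 2.1 (Targets).** The eigenvalues $\lambda_1,\dots,\lambda_d$ of $\Lambda$ lie in $[1,\kappa]$, where $\kappa\ge2$ is known.

**Definition 2.2 (Query complexity).** An *algorithm* chooses each query, and its output, as a measurable function of a random seed and the earlier answers.

- $r^*(\Lambda,\varepsilon)$ is the least $r$ such that some algorithm, making at most $r$ queries on every run, has total-variation error at most $\varepsilon$ for every precision matrix $U^\top\Lambda U$ with $U$ orthogonal. The algorithm may depend on the spectrum.
- $r^*(d,\kappa,\varepsilon)$ is the same quantity when one algorithm must serve all targets in Assumption 2.1.

The letter $C$ denotes universal constants. Put
$$L=1+\lceil\log_4\kappa\rceil\ge2,\qquad \mu_j=4^j\quad(0\le j<L).$$
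The $L$ *cells* $[\mu_j/2,\,2\mu_j)$ cover $[1,\kappa]$.

## 3 The Spectral Schedule

### 3.1 Averaging Trigonometric Clocks

**Motivation.** A linear sampler outputs $q(\Lambda)z$ with $q(\lambda)\approx\lambda^{-1/2}$. We parametrize $q$ by the precisions at which it is exact. For a finite multiset $A$ of positive *nodes*, let
$$b_a(\lambda)=\frac{\sqrt a-\sqrt\lambda}{\sqrt a+\sqrt\lambda},\qquad B_A=\prod_{a\in A}b_a,\qquad q_A(\lambda)=\frac1{\sqrt\lambda}\,\frac{1-B_A(\lambda)}{1+B_A(\lambda)} .$$
The error on the spectrum is measured by
$$\Delta(A)=\sum_{k=1}^dB_A(\lambda_k)^2,\qquad \Delta_n=\min_{|A|=n}\Delta(A).$$
Moving $a$ toward $\lambda$ decreases $|b_a(\lambda)|$, so the minimum is attained with nodes in $[1,\kappa]$. We have $|b_a|<1$ on $(0,\infty)$, and $b_{\mu_j}^2<1/32$ on cell $j$. *Padding* $A$ means adding the $L$ nodes $\mu_j$. Therefore
$$\text{each padding divides }B_A^2\text{ by at least }32\text{ on }[1,\kappa].\tag{1}$$

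**Definition 3.1 (Spectral schedule).** The spectral schedule with nodes $A$ is the variance-preserving schedule determined by
$$t=\frac1{|A|}\sum_{a\in A}\frac2\pi\arctan\sqrt{\gamma(t)/a}.$$

**Algorithm 1 (Zoloflow's update under a spectral schedule).** The input is $A$ with $|A|=n=2r+1$.

1. Draw $x_0=z\sim\mathcal N(0,I_d)$.
2. For $j=1,\dots,r$, with $t=(2j-1)/n$ and $t'=2j/n$, set
$$x_j=x_{j-1}+\frac{\beta_{t'}^2-\beta_t^2}{\beta_t^2}\bigl(x_{j-1}+s_t(x_{j-1})\bigr).$$
3. Return $q_A(1)\,x_r$.

**Proposition 3.2 (Realization and error).** Let $|A|=n\ge1$ and $\gamma_j=\gamma(j/n)$ for $1\le j<n$. For some $c_A>0$,
$$q_A(\lambda)=c_A\prod_{j\text{ even}}(\lambda+\gamma_j)\Big/\prod_{j\text{ odd}}(\lambda+\gamma_j).\tag{2}$$
For odd $n$, Algorithm 1 returns $q_A(\Lambda)z$, and its total-variation error is at most $\sqrt{2\Delta(A)}$.

Algorithm 1 is an oblivious score-span algorithm. If $A$ consists of the points where Zolotarev's approximant is exact, it is Zoloflow up to the final scalar.

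### 3.2 The Cauchy Rank of a Spectrum

**Definition 3.3 (Cauchy rank).** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues, followed by zeros, of the $d\times d$ matrix
$$H_{kl}=\frac{2(\lambda_k\lambda_l)^{1/4}}{\sqrt{\lambda_k}+\sqrt{\lambda_l}} .$$
The *Cauchy rank* is $R=R(\Lambda)=\#\{i:\sigma_i\ge1\}$.

Since $H$ has unit diagonal, $R\ge1$. Also, $R$ is at most the number of distinct eigenvalues of $\Lambda$.

**Lemma 3.4 (Nodes and rank).** For all $i,n\ge1$,
$$\sigma_{i+L}\le\sigma_i/32,\qquad \sigma_{n+1}\le\Delta_n\le2L(n+1)\,\sigma_{n+1}.$$
In particular, $N=\min\{n\ge1:\Delta_n\le1\}$ satisfies $|N-R|\le CL\log(LR)$.

## 4 Gaussian Sampling with a Known Spectrum

### 4.1 Every Algorithm Yields a Spectral Schedule

The main step is to extract good nodes from an arbitrary sampler, at the same query budget.

**Proposition 4.1 (Extraction of nodes).** If $r^*(\Lambda,\varepsilon)\le r$ for some $\varepsilon<1$, and $n=2r+1$, then
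$$\Delta_n\le\frac{6400\,n^6L^2}{1-\varepsilon}.$$

The proof has three parts. **First**, after a random rotation, the output is a combination of rational functions of the precision matrix applied to $r+1$ Gaussian vectors. **Second**, quadratic tests force the sum of their squares to approximate $1/\lambda$ on all but a few eigenvalues. **Third**, any such sum of squares is outperformed pointwise by some $q_A^2$ with $|A|=2r+1$. The resulting bound does not involve $d$.

### 4.2 Score-Oracle Complexity of a Spectrum

**Theorem 4.2 (Sharp complexity among all algorithms).** For every $\Lambda$ satisfying Assumption 2.1 and every $\varepsilon\in(0,1)$,
$$\boxed{\ \frac R2-CL\log\frac{LR}{1-\varepsilon}\ \le\ r^*(\Lambda,\varepsilon)\ \le\ \frac R2+CL\log\frac{LR}{\varepsilon}.\ }$$
Algorithm 1 attains the upper bound. In particular, for fixed $\varepsilon$, we have $r^*(\Lambda,\varepsilon)\sim R/2$ whenever $R/(L\log L)\to\infty$.

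Let $\rho_\kappa=\exp\bigl(\pi K(\kappa^{-1})/K(1-\kappa^{-1})\bigr)$, where $K(m)$ is the complete elliptic integral of the first kind with parameter $m$.

**Corollary 4.3 (The minimax constant).** For all $d\ge1$, $\kappa\ge2$ and $\varepsilon\in(0,1)$,
$$r^*(d,\kappa,\varepsilon)=\frac{\log d}{4\log\rho_\kappa}+O\Bigl(L\log\frac{L\log(ed)}{\varepsilon(1-\varepsilon)}\Bigr),$$
and Zoloflow attains this bound. If $\log\kappa=d^{o(1)}$ and $\eta\in(0,1)$ is fixed, every algorithm with at most $(1-\eta)\log d/(4\log\rho_\kappa)$ queries has worst-case error at least $1-d^{-\eta+o(1)}$.

**Corollary 4.4 (Power laws).** Fix $p>0$ and $\varepsilon\in(0,1)$. Let $\lambda_k=k^p$ and $\kappa=d^p$. As $d\to\infty$,
$$r^*(\Lambda,\varepsilon)\sim\frac{\log\kappa\,\log d}{8\pi^2},\qquad\text{whereas}\qquad r^*(d,\kappa,\varepsilon)\sim\frac{\log\kappa\,\log d}{4\pi^2}.$$

The gap to the worst case can also be unbounded. For $\lambda_k=1+1/k$ we have $\Delta(\{1\})\le\sum_k(4k)^{-2}<1$, so $R=1$ in every dimension.

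## 5 Gaussian Sampling with an Unknown Spectrum

### 5.1 A Pilot Run

Testing a fresh set of nodes ordinarily costs fresh queries. To reuse queries, we fix the poles at $-\mu_j$ and move only the zeros. Put
$$c_j(\lambda)=\frac{4\mu_j\lambda}{(\lambda+\mu_j)^2}.$$
A *factor at $j$* is a function
$$1-u\,c_j(\lambda)=\frac{(\lambda-a)(\lambda-\mu_j^2/a)}{(\lambda+\mu_j)^2},\qquad u=\frac1{c_j(a)}\in[1,\tfrac98],\quad a\in[\mu_j/2,\,2\mu_j].\tag{3}$$
Every factor at $j$ has modulus at most $1$ on $(0,\infty)$, and at most $1/8$ on cell $j$.

For a list $S$ of factors, let $F_S$ be their product and $m_j(S)$ the number of factors at $j$. Given $z\in\mathbb R^d$, define
$$\Phi(S)=\|F_S(\Lambda)z\|^2,\qquad \Psi_j(S)=\sum_i2^{-|i-j|/3}m_i(S),\qquad \Delta^z(A)=\|B_A(\Lambda)z\|^2 .$$

**Algorithm 2 (Pilot).** Draw $z\sim\mathcal N(0,I_d)$ and set $S=\emptyset$. While $\Phi(S)>2L$:

1. Form $S^+$ by adding the factors $1-c_j$, $0\le j<L$, to $S$.
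2. Obtain those vectors $(\Lambda+\mu_jI)^{-h}z$, $1\le h\le2\Psi_j(S^+)$, that are not already stored. Each costs one query.
3. Replace $S$ by a minimizer of $\Phi(S')+|S'|$ subject to $\Psi_j(S')\le\Psi_j(S^+)$ for all $j$.

Return $S$ and the multiset $A_S$ of the $2|S|$ zeros of $F_S$.

By partial fractions, the stored vectors determine $\Phi(S')$ for every feasible $S'$. Step 3 therefore needs no queries. Its feasible set is a finite union of cubes. Here and below, ties are broken lexicographically.

**Proposition 5.1 (Cost of the pilot).** Let $A^*\subset[1,\kappa]$ attain $\Delta_N$. For every $z$, Algorithm 2 terminates with $\Delta^z(A_S)\le2L$. Both $|S|$ and the number of queries are at most $C\bigl(N+L+\Delta^z(A^*)\bigr)$.

### 5.2 Score-Oracle Complexity of Adaptation

**Theorem 5.2 (Calibration and exact sampling).** There are two procedures, neither given any information about $\Lambda$ beyond $d$ and $\kappa$, that each make at most $C(R+L\log L)$ queries in expectation and have the following guarantees.

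1. Given $\varepsilon,\delta\in(0,1)$, the first returns a set of nodes. With probability at least $1-\delta$, Algorithm 1 with these nodes has error at most $\varepsilon$ and uses at most $\frac R2+CL\log\frac{LR}{\varepsilon\delta}$ queries per sample.
2. The second returns a sample with law exactly $\mathcal N(0,\Lambda^{-1})$.

Conversely, suppose an algorithm has error at most $1/2$, and makes at most $\bar r$ queries in expectation, on every rotation of $\Lambda$. Then $R\le C(\bar r+L\log L)$.

For bounded $\kappa$, the exact sampler therefore costs $O(\bar r+1)$ on every spectrum. This holds even though its competitor knows the spectrum and is allowed constant error.

## 6 Discussion

For Gaussians with a known spectrum and fixed accuracy, adaptivity and nonlinearity save only an additive term over a well-chosen schedule. That term is of order $L\log(LR)$. It can dominate when few eigenvalues are spread over a very wide range, and we do not determine the complexity in that regime. We also do not know whether the constant $1/2$ is attainable for a single sample when the spectrum is unknown. Finally, the pilot uses exact arithmetic and global minimization. We make no claim about its running time or its tolerance to score errors.

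# Appendix

## A Organization

Appendix B proves the statements of Section 3. Appendix C proves Proposition 4.1, and Appendix D deduces Theorem 4.2 and its corollaries. Appendix E treats unknown spectra.

## B Spectral Schedules and the Cauchy Rank

**Proof of Proposition 3.2.** Write $W(x)=\prod_{a\in A}(\sqrt a+x)=W_e(x^2)+xW_o(x^2)$. Since $B_A(x^2)=W(-x)/W(x)$, we have $q_A=W_o/W_e$.

The argument of $W(i\sqrt{\gamma(t)})$ is $\pi nt/2$. Hence $-\gamma_j$ is a zero of $W_e$ for odd $j$, and of $W_o$ for even $j$. The degrees of these polynomials are $\lfloor n/2\rfloor$ and $\lfloor(n-1)/2\rfloor$, so there are no other zeros. This proves (2).

On an eigenvector with eigenvalue $\lambda$, the map $x\mapsto x+s_t(x)$ multiplies by $(1-\lambda)\beta_t^2/(\lambda\alpha_t^2+\beta_t^2)$. As in Becker et al., step $j$ therefore multiplies by
$$\frac{\lambda\alpha_{t'}^2+\beta_{t'}^2}{\lambda\alpha_t^2+\beta_t^2}=\frac{1+\gamma_{2j-1}}{1+\gamma_{2j}}\cdot\frac{\lambda+\gamma_{2j}}{\lambda+\gamma_{2j-1}} .$$
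The product over $j$ is $q_A(\lambda)/q_A(1)$.

Two centered normal laws whose standard deviations have ratio $y$ have squared Hellinger affinity $2y/(1+y^2)$. Here $y=(1-B_A)/(1+B_A)$ in each eigendirection. The squared affinity between output and target is thus
$$\prod_k\frac{1-B_A(\lambda_k)^2}{1+B_A(\lambda_k)^2}\ge1-2\Delta(A).$$
The squared total-variation distance is at most one minus the squared affinity. ∎

**Proof of Lemma 3.4.** The matrix $H$ is positive semidefinite because $1/(x+y)=\int_0^\infty e^{-tx}e^{-ty}\,dt$. Let $\mathsf B=\operatorname{diag}(B_A(\lambda_k))$. The identity
$$1-b_a(\lambda)b_a(\lambda')=\frac{2\sqrt a\,(\sqrt\lambda+\sqrt{\lambda'})}{(\sqrt a+\sqrt\lambda)(\sqrt a+\sqrt{\lambda'})}$$
shows that $H-\mathsf BH\mathsf B$ has rank one when $|A|=1$. By telescoping, its rank is at most $|A|$ in general. Weyl's inequality gives
$$\sigma_{i+|A|}\le\sigma_i(\mathsf BH\mathsf B)\le\|\mathsf B\|^2\sigma_i .$$
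Taking $A=\{\mu_j\}_j$ yields $\sigma_{i+L}\le\sigma_i/32$. Taking $i=1$ and using $\operatorname{tr}(\mathsf BH\mathsf B)=\Delta(A)$ yields $\sigma_{n+1}\le\Delta_n$.

For the upper bound, assume that there are more than $n$ distinct eigenvalues, since otherwise $\Delta_n=0$. For an index set $J$, let $H_J$ be the principal submatrix and $A_J=\{\lambda_l:l\in J\}$. Cauchy's determinant formula gives $\det H_{J\cup\{k\}}=B_{A_J}(\lambda_k)^2\det H_J$ for $k\notin J$.

Let $e_n=\sum_{|J|=n}\det H_J>0$, the $n$th elementary symmetric function of the $\sigma_i$. Then
$$e_n\Delta_n\le\sum_{|J|=n}\Delta(A_J)\det H_J=(n+1)e_{n+1}\le(n+1)e_n\sum_{i>n}\sigma_i .$$
By the geometric decay already proved, the last sum is at most $2L\sigma_{n+1}$.

Finally, $\Delta_R\le2L(R+1)$, so (1) gives $N\le R+CL\log(LR)$. Conversely, $\sigma_{N+1+L}\le1/32$, so $R\le N+L$. ∎

## C Adaptive Algorithms Yield Spectral Schedules

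### C.1 The Form of the Output

Let $D=\operatorname{diag}(\lambda_k)$. Run an $r$-query algorithm on the precision matrix $U^\top DU$, where $U$ is Haar distributed. Let $X$ be its output.

**Lemma C.1 (Rational Krylov representation).** The run can be coupled with independent standard Gaussian vectors $g^{(1)},\dots,g^{(r+1)}\in\mathbb R^d$ so that, almost surely,
$$UX=Q(D)^{-1}\sum_{i=1}^{r+1}p_i(D)g^{(i)},\qquad Q(\lambda)=\prod_{j=1}^r(\lambda+\gamma_j).$$
Here $\gamma_j>0$ and the $p_i$ are real polynomials of degree at most $r$. Both may depend on the entire run.

**Proof.** Add unused queries so that there are exactly $r$. We generate $U$ gradually. At each time, $U$ has been specified on a subspace $V$. Given the past, including the algorithm's seed, its restriction to $V^\perp$ is a uniform isometry onto $(UV)^\perp$.

Two operations preserve this description.

- To reveal $Ux$ for $x\notin V$, map the normalized component of $x$ in $V^\perp$ to the normalized projection of a fresh Gaussian vector onto $(UV)^\perp$.
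- To reveal $U^\top y$, do the same with the two sides exchanged. This enlarges $UV$ only by $y$.

For the $j$th query $(\gamma_j,x)$, reveal $Ux$ using $g^{(j)}$. Then compute $y=(D+\gamma_jI)^{-1}Ux$ and reveal the answer $U^\top y$.

Let $Q_j=\prod_{i\le j}(\lambda+\gamma_i)$ and
$$\mathcal V_j=\Bigl\{Q_j(D)^{-1}\sum_{i\le j}p_i(D)g^{(i)}:\ \deg p_i\le j\Bigr\}.$$
The space $\mathcal V_j$ contains both $\mathcal V_{j-1}+\mathbb Rg^{(j)}$ and its image under $(D+\gamma_jI)^{-1}$. By induction, $UV\subseteq\mathcal V_j$ after $j$ queries. Finally, reveal $UX$ using $g^{(r+1)}$. ∎

### C.2 Tests for an Arbitrary Spectrum

Isolated eigenvalues obstruct concentration. We reduce their weight by the leverage-score method of Cohen et al. (2015). The next two lemmas hold for any points $\lambda_k\in[1,\kappa]$, any integer $n\ge1$ and any $\tau\ge1$.

Cut $[1,\kappa]$ into intervals of logarithmic length at most $1/n$. This splits the indices into at most $2nL$ *blocks*. On a block, a product of at most $n$ terms $\lambda+\gamma$ with $\gamma>0$ varies by a factor of at most $e$.

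**Lemma C.2 (Weights).** There are weights $w_k\in[0,1]$, equal to $1$ for all but $16n^2L\tau^2$ indices, such that for every block $I$ and every polynomial $P$ of degree at most $n$,
$$\tau\Bigl(\sum_{k\in I}w_k^2P(\lambda_k)^4\Bigr)^{1/2}\le\frac12\sum_{k\in I}w_kP(\lambda_k)^2.\tag{4}$$

**Proof.** Fix a block and $\eta>0$. Put $\theta=1/(4\tau^2)$, $v_k=(1,\lambda_k,\dots,\lambda_k^n)^\top$ and $M_w=\eta I_{n+1}+\sum_{k\in I}w_kv_kv_k^\top$. The function
$$\theta\sum_{k\in I}\log w_k-\log\det M_w$$
attains its maximum on $(0,1]^I$, since it tends to $-\infty$ when any weight tends to zero.

At a maximizer, $\ell_k=w_kv_k^\top M_w^{-1}v_k$ satisfies $\ell_k\le\theta$, with equality if $w_k<1$. Since $\sum_k\ell_k\le n+1$, at most $(n+1)/\theta\le8n\tau^2$ weights in the block differ from $1$.

Cauchy–Schwarz gives $w_k(c^\top v_k)^2\le\theta\,c^\top M_wc$ for every $c$. Let $\eta\to0$ along a sequence on which the weights converge. The bound on the number of exceptional weights persists, and
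$$w_kP(\lambda_k)^2\le\theta\sum_{l\in I}w_lP(\lambda_l)^2 .$$
Multiply by $w_kP(\lambda_k)^2$ and sum over $k\in I$ to obtain (4). ∎

Fix these weights. Call vectors $g_1,\dots,g_d\in\mathbb R^b$ *regular* if, for every block $I$ and every symmetric $b\times b$ matrix polynomial $M$ of degree at most $2n$,
$$\Bigl|\sum_{k\in I}w_k\bigl\langle M(\lambda_k),\,g_kg_k^\top-I_b\bigr\rangle\Bigr|\le\tau\Bigl(\sum_{k\in I}w_k^2\|M(\lambda_k)\|_F^2\Bigr)^{1/2}.\tag{5}$$

**Lemma C.3 (Uniform concentration).** Independent standard Gaussian vectors in $\mathbb R^b$ are regular with probability at least $1-12n^2Lb^2/\tau^2$.

**Proof.** The arrays $(w_kM(\lambda_k))_{k\in I}$ form a fixed linear space of dimension at most $3nb^2$. For an array of unit norm, the sum in (5) has mean $0$ and variance $2$. Expanding in an orthonormal basis shows that its squared supremum over unit arrays has mean at most $6nb^2$. Apply Markov's inequality and a union bound over the blocks. ∎

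### C.3 From Sums of Squares to Nodes

**Lemma C.4 (Pointwise domination).** Let $f$ be a real rational function whose numerator and denominator have degree at most $n$. Suppose that $f$ is finite and nonnegative on $(0,\infty)$, and nonpositive on $(-\infty,0)$ away from its poles. Then there is a multiset $A$ of $n$ positive nodes with
$$|B_A(\lambda)|\le\Bigl|\frac{1-\sqrt{f(\lambda)}}{1+\sqrt{f(\lambda)}}\Bigr|\le\min\{1,|f(\lambda)-1|\}\qquad(\lambda>0).$$

**Proof.** The second inequality is immediate, as is the case $f\equiv0$. Let $\Omega=\mathbb C\setminus(-\infty,0]$. Define
$$G(w)=\log\Bigl|\frac{1+\sqrt w}{1-\sqrt w}\Bigr|\quad\text{on }\Omega,\qquad G=0\quad\text{on the slit }[-\infty,0].$$
On the Riemann sphere minus $\{1\}$, the function $G$ is continuous and nonnegative, and it is harmonic off the slit. It is therefore subharmonic there.

By continuity, $f$ maps the slit into itself. The solutions $\zeta_1,\dots,\zeta_m$ of $f=1$, counted with multiplicity, thus lie in $\Omega$, and $m\le n$. Consider
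$$v(\lambda)=G(f(\lambda))+\sum_{i=1}^m\log\Biggl|\frac{\sqrt\lambda-\sqrt{\zeta_i}}{\sqrt\lambda+\overline{\sqrt{\zeta_i}}}\Biggr| .$$
The logarithmic singularities cancel, so $v$ is subharmonic on $\Omega$. It tends to zero at the boundary, including infinity. The maximum principle gives $v\le0$.

Write $\sqrt{\zeta_i}=ye^{i\phi}$ with $|\phi|<\pi/2$. For $x=\sqrt\lambda>0$, the squared modulus of the $i$th fraction is
$$\frac{x^2+y^2-2xy\cos\phi}{x^2+y^2+2xy\cos\phi}\ge\Bigl(\frac{x-y}{x+y}\Bigr)^2 .$$
Take the nodes $|\zeta_1|,\dots,|\zeta_m|$ together with any $n-m$ others. Then $|B_A|\le e^{-G\circ f}$ on $(0,\infty)$, as required. ∎

### C.4 Proof of Proposition 4.1

Take $n=2r+1$ and $\tau^2=25n^4L/(1-\varepsilon)$. In the coupling of Lemma C.1, put
$$Y=D^{1/2}UX,\qquad g_k=(g_k^{(1)},\dots,g_k^{(r+1)})^\top,\qquad \mathbf p=(p_1,\dots,p_{r+1})^\top .$$

**A regular outcome.** Given $U$, the law of $Y$ is within $\varepsilon$ of $\mathcal N(0,I_d)$, so the same holds unconditionally. By Lemma C.3, the scalars $(Y_k)$ fail to be regular with probability at most $\varepsilon+\frac{12}{25}(1-\varepsilon)$. Since $r+1\le n$, the vectors $(g_k)$ fail with probability at most $\frac{12}{25}(1-\varepsilon)$. These bounds sum to less than one. Fix an outcome for which both families are regular.

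**One block.** Let $P=\lambda\|\mathbf p\|^2-Q^2$, which has degree at most $n$. With all polynomials evaluated at $\lambda_k$,
$$Q^2\,(Y_k^2-1)=P+\bigl\langle\lambda_k\mathbf p\mathbf p^\top,\ g_kg_k^\top-I_{r+1}\bigr\rangle .$$
Multiply by $w_kP$ and sum over a block $I$. Apply (5) to $(Y_k)$ with $M=PQ^2$, and to $(g_k)$ with $M=\lambda P\,\mathbf p\mathbf p^\top$. Both have degree at most $2n$, and $\|\lambda\mathbf p\mathbf p^\top\|_F=P+Q^2$.

Writing $T=\sum_Iw_kP^2$ and $\|\cdot\|$ for the norm of $\ell^2(I)$, we get
$$T\le\tau\|wPQ^2\|+\tau\|wP(P+Q^2)\|\le2\tau\sqrt T\,\max_IQ^2+\tfrac12T .$$
The last step uses (4) and $w_k\le1$. Hence $T\le16\tau^2(\max_IQ^2)^2$.

Put $f=\lambda\|\mathbf p\|^2/Q^2=1+P/Q^2$. Since $Q^2$ varies by a factor of at most $e$ on $I$,
$$\sum_{k\in I}w_k\bigl(f(\lambda_k)-1\bigr)^2\le16e^2\tau^2 .$$

**All blocks.** The function $f$ satisfies the hypotheses of Lemma C.4. Each index with $w_k\ne1$ contributes at most $1$ to $\Delta(A)$. Therefore
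$$\Delta_n\le32e^2nL\tau^2+16n^2L\tau^2\le256\,n^2L\tau^2=\frac{6400\,n^6L^2}{1-\varepsilon}.\qquad\blacksquare$$

## D Complexity Results for a Known Spectrum

**Proof of Theorem 4.2.** Lemma 3.4 gives $R$ nodes with $\Delta(A)\le2L(R+1)$. Pad them $\lceil\log_{32}(4L(R+1)/\varepsilon^2)\rceil$ times, and add one node if their number is even. Then $\Delta(A)\le\varepsilon^2/2$, and Proposition 3.2 gives the upper bound.

For the lower bound, let $n=2r^*(\Lambda,\varepsilon)+1$. We may assume $n\le R$. Proposition 4.1 and Lemma 3.4 give $\sigma_{n+1}\le6400R^6L^2/(1-\varepsilon)$. Let $\ell$ be the least integer for which $32^\ell$ exceeds this bound. Then $\sigma_{n+1+\ell L}<1$, so $R\le n+\ell L$. ∎

**Proof of Corollary 4.3.** We use classical facts about Zolotarev's best type-$(r,r)$ approximant $q_{\kappa,r}$; see Becker et al. (2026). Put $n=2r+1$. The error $\sqrt\lambda\,q_{\kappa,r}(\lambda)-1$ alternates between its extreme values $\pm E$ at $n+1$ points of $[1,\kappa]$. Moreover $E<1$, and
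$$\tfrac14\rho_\kappa^{-n}\le E\le4\rho_\kappa^{-n},\qquad \frac{\pi^2}{\log(16\kappa)}<\log\rho_\kappa<\frac{\pi^2}{\log\kappa}.\tag{6}$$
Becker et al. show that Zoloflow has error at most $\sqrt{2d}\,E/(1-E)$. This is at most $\varepsilon$ once $n\log\rho_\kappa\ge\log(8\sqrt{2d}/\varepsilon)$. Since $1/\log\rho_\kappa\le CL$, the upper bound follows.

Now suppose that $r$ queries achieve error $\varepsilon$. We claim that
$$d\,\rho_\kappa^{-2n}\le\frac{Cn^7L^2}{1-\varepsilon}.\tag{7}$$
This is trivial if $d\le n$. Otherwise, place at least $\lfloor d/(n+1)\rfloor\ge d/(4n)$ eigenvalues at each alternation point.

Every $q_A$ with $|A|=n$ has relative error at least $E$ at one of these points. If not, the numerator of $q_{\kappa,r}-q_A$, of degree at most $2r$, would change sign $2r+1$ times. At that point $|B_A|\ge E/(2+E)\ge E/3$. Hence $\Delta_n\ge dE^2/(36n)$, and Proposition 4.1 gives (7).

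For the lower bound we may assume $r\le\log d/(4\log\rho_\kappa)$, so that $n\le CL\log(ed)$. Solving (7) for $n$ gives the lower bound. Solving it for $1-\varepsilon$ gives the last assertion. ∎

**Proof of Corollary 4.4.** The worst-case formula follows from Corollary 4.3 and (6). Put $h=\log d$, so that $L=O(h)$. By Lemma 3.4 and Theorem 4.2, it remains to show that $N\sim ph^2/(4\pi^2)$.

Use logarithmic coordinates: $x_k=p\log k$ for eigenvalues and $y=\log a$ for nodes. Then
$$-\log|b_a(\lambda_k)|=\Gamma(x_k-y),\qquad \Gamma(x)=\log\coth\frac{|x|}4,\qquad\int_{\mathbb R}\Gamma=\pi^2 .$$
The function $\Gamma$ decreases in $|x|$.

*Upper bound.* We use tapered nodes, a pattern familiar from rational approximation near a singularity (Trefethen et al., 2021). Take all $y_i=2\pi\sqrt{pi}-2\sqrt h$, $i\ge1$, that are at most $ph+2\sqrt h$. There are $(1+o(1))ph^2/(4\pi^2)$ of them.

Within distance $\sqrt h$ of $x_k$, consecutive nodes are at most $\delta=2\pi^2p/(x_k+\sqrt h)$ apart. Hence, uniformly in $k$,
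$$\sum_i\Gamma(x_k-y_i)\ge\frac2\delta\int_\delta^{\sqrt h/2}\Gamma\ge\frac{\pi^2}\delta-O(\log h).$$
This gives $B_A(\lambda_k)^2\le k^{-1}e^{-\sqrt h/p+O(\log h)}$. Thus $\Delta(A)\le1$ for large $d$.

*Lower bound.* Let $|A|=N=O(h^2)$ and $\Delta(A)\le1$. Call $k$ *good* if $k\ge h^3$, $B_A(\lambda_k)^2\le1/k$, and $[x_{k-1},x_{k+1}]$ contains no node. The sum of $1/k$ over all other indices is at most $O(\log h)+1+3N/h^3=O(\log h)$.

Fix a node $y$. For good $k$, consider the gap from $x_k$ to its neighbor on the side of $y$. It has length at least $p/(k+1)$, and $\Gamma(\cdot-y)\ge\Gamma(x_k-y)$ on it. These gaps have disjoint interiors, so
$$\sum_{k\text{ good}}\frac p{k+1}\,\Gamma(x_k-y)\le\pi^2 .$$
Summing over the nodes gives
$$\pi^2N\ge\frac p2\sum_{k\text{ good}}\frac{\log k}{k+1}\ge\frac{ph^2}4-O(h\log h).\qquad\blacksquare$$

## E Complexity Results for an Unknown Spectrum

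Let $z_k$ denote the coordinates of $z$ in an eigenbasis of $\Lambda$.

### E.1 Proof of Proposition 5.1

**Termination and output.** The list $S^+$ is feasible in Step 3, and $\Phi(S^+)\le\Phi(S)/64$. While $\Phi(S)>2L$, each round therefore lowers $\Phi(S)+|S|$ by at least $L/2$. So the algorithm stops.

In (3), put $a'=\mu_j^2/a$. Then
$$(\lambda+\mu_j)^2\le(\lambda+a)(\lambda+a')\le(\sqrt\lambda+\sqrt a)^2(\sqrt\lambda+\sqrt{a'})^2 .$$
Thus $|b_ab_{a'}|\le|1-uc_j|$, and $\Delta^z(A_S)\le\Phi(S)\le2L$.

**The demand of one cell.** Let $n_j$ be the least number of factors at $j$ whose product $F$ satisfies
$$\sum_{\lambda_k\in\text{cell }j}z_k^2F(\lambda_k)^2\le1 .$$
We claim that
$$\sum_jn_j\le12N+L+\Delta^z(A^*).\tag{8}$$

We first build a product of factors at $j$ that is bounded by $|B_{A^*}|$ on cell $j$. For $a\in A^*$, let $h_a$ be the distance between $j$ and the index of the cell containing $a$.

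- Suppose $h_a\le1$. Let $\bar a$ be the point of the closed cell $j$ nearest to $a$. On that cell, $(\sqrt\lambda+\sqrt{\bar a})^2\le3(\lambda+\mu_j)$ and $|\lambda-\mu_j^2/\bar a|\le\lambda+\mu_j$. The factor vanishing at $\bar a$ is therefore bounded by $3|b_{\bar a}|\le3|b_a|$. One further factor absorbs the $3$.
- Suppose $h_a\ge2$, and put $y=2^{1-h_a}\le1/2$. On cell $j$ we have $|b_a|\ge(1-y)/(1+y)\ge8^{-2y}$. All such nodes together are matched by $\lceil4\sum_{h_a\ge2}2^{-h_a}\rceil$ factors.

This uses at most $1+4\sum_a2^{-h_a}$ factors at $j$, and at most $L+12N$ over all cells.

The remaining sum on cell $j$ is at most $Z_j=\sum_{\lambda_k\in\text{cell }j}z_k^2B_{A^*}(\lambda_k)^2$. If $Z_j>1$, another $\lceil\log_{64}Z_j\rceil\le Z_j$ factors reduce it to at most $1$. Since $\sum_jZ_j=\Delta^z(A^*)$, this proves (8).

**A minimizer has few factors in each cell.** Put $\bar n_j=\sum_{|i-j|\le3}n_i$. We show that every minimizer $S$ in Step 3 satisfies
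$$m_j(S)\le4\bar n_j+16 .\tag{9}$$
Suppose that $m=m_j(S)$ is larger. Delete all $m$ factors at $j$. Insert the $n_i$ factors that define $n_i$, for each $|i-j|\le3$. Also insert $\lceil m/8\rceil$ copies of each of $1-c_{j-3}$ and $1-c_{j+3}$. Indices outside $\{0,\dots,L-1\}$ are omitted.

At most $\bar n_j+m/4+2\le m/2$ factors are inserted. In any $\Psi_i$, each has at most twice the weight of a deleted factor. The new list is therefore feasible.

The cells within distance $3$ of $j$ now contribute at most $7$ to $\Phi$. If $\lambda$ lies in a cell of index greater than $j+3$, then $\lambda\ge2\mu_{j+3}$, so
$$c_{j+3}(\lambda)\ge\frac{16\mu_{j+3}}{9\lambda}\ge9c_j(\lambda),\qquad\bigl(1-\tfrac98c_j(\lambda)\bigr)^8\ge1-9c_j(\lambda)\ge1-c_{j+3}(\lambda)\ge0 .$$
Hence $|F_S(\lambda)|$ has not increased. Cells of index less than $j-3$ are symmetric, because $c_i(\lambda)$ depends only on $|\log(\lambda/\mu_i)|$.

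Thus $\Phi$ rises by at most $7$, while $|S|$ falls by at least $m/2>8$. This contradicts minimality and proves (9).

**Counting.** By (9), every round has $\Psi_j(S^+)\le\sum_i2^{-|i-j|/3}(4\bar n_i+17)$. This bound is the same in all rounds, and no vector is requested twice. The total number of queries and the final $|S|$ are therefore at most $C\sum_j(n_j+1)$. Now apply (8). ∎

### E.2 The Pilot Does Not Overfit

**Lemma E.1.** Let $\delta\in(0,1)$. With probability at least $1-\delta$, every multiset of nodes satisfies
$$\Delta(A)\le15\,\Delta^z(A)+192\,(|A|+2)^6L^2/\delta .$$

**Proof.** For each $n\ge2$, apply Lemmas C.2 and C.3 to the points $\sqrt{\lambda_k}$, with $b=1$ and $\tau^2=12n^4L/\delta$. The scalars $(z_k)$ are regular for all $n$, except with probability at most $\sum_{n\ge2}\delta/n^2<\delta$.

Given $A$, take $n=|A|+2$. In the variable $x=\sqrt\lambda$ we have $B_A=P/Q$, where $Q=\prod_{a\in A}(x+\sqrt a)$. On each block, (4) and (5) with $M=P^2$ give
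$$\sum_kw_kP^2z_k^2\ge\frac12\sum_kw_kP^2 .$$
Since $Q^2$ varies by a factor of at most $e^2$ on a block, $\sum_kw_kB_A(\lambda_k)^2\le2e^2\Delta^z(A)$. The indices with $w_k\ne1$ contribute at most $16n^2L\tau^2$. ∎

### E.3 Proof of Theorem 5.2

Both procedures begin with Algorithm 2. Since $\Delta(A^*)\le1$, we have $\mathbb E\,\Delta^z(A^*)\le1$ and $\mathbb E\,\Delta^z(A^*)^2\le3$. Also, $L\log x\le L\log L+x$ for $x>0$. By Lemma 3.4 and Proposition 5.1, both the pilot's cost and $|S|$ have root mean square at most
$$C(N+L)\le C(R+L\log L).\tag{10}$$

**Estimating the error of any nodes.** Let $A\subset[1,\kappa]$ with $|A|\le2|S|$. The function $B_A^2-1$ is bounded and holomorphic off $(-\infty,0]$, and it is $O(|\lambda|^{-1/2})$ at infinity. The two boundary values of $B_A^2$ at $-t$ are $\exp\bigl(\pm4i\sum_a\arctan\sqrt{a/t}\bigr)$. Cauchy's formula on a keyhole contour gives
$$B_A(\lambda)^2=1+\int_0^\infty\frac{\phi_A(t)}{\lambda+t}\,dt,\qquad|\phi_A(t)|\le\min\bigl\{1,\,4|A|\sqrt{\kappa/t}\bigr\},$$
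where $\phi_A$ depends only on $A$. Split the kernel as
$$\frac1{\lambda+t}=\frac{1-F_S(\lambda)^2/F_S(-t)^2}{\lambda+t}+\frac{F_S(\lambda)^2}{F_S(-t)^2(\lambda+t)} .$$

For $t\notin\{\mu_j\}_j$, the first term is a rational function of $\lambda$ that vanishes at infinity. Its only poles are at the points $-\mu_j$, with order at most $4m_j(S)$. After at most $4|S|$ further queries, its quadratic form at $z$ is known for all these $t$ simultaneously.

The second term is at most $F_S(\lambda)^2/(1+t)$ for $\lambda\ge1$, because every factor is at least $1$ on the negative axis. Dropping it yields a computable estimate $\widetilde\Delta(A)$ with
$$|\widetilde\Delta(A)-\Delta^z(A)|\le\Phi(S)\int_0^\infty\frac{|\phi_A(t)|}{1+t}\,dt\le\eta,\qquad\eta=2L\bigl(2+\log(1+64|S|^2\kappa)\bigr).$$

**Calibration.** Among these $A$, choose one of least size with $\widetilde\Delta(A)\le\eta+2L+2/\delta$. One exists, because the projection of $A_S$ onto $[1,\kappa]$ qualifies.

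With probability at least $1-\delta$, both $\Delta^z(A^*)\le2/\delta$ and the conclusion of Lemma E.1 with $\delta/2$ hold. On this event $|A|\le N$, since either $A^*$ qualifies or $N>2|S|$. Moreover,
$$\Delta(A)\le M=15(2\eta+2L+2/\delta)+384(|A|+2)^6L^2/\delta .$$
The number $M$ is known to the procedure. On the same event, $\log M\le C\log(LR/\delta)$ by Proposition 5.1.

Pad $A$ a total of $\lceil\log_{32}(2M/\varepsilon^2)\rceil$ times, and add one node if its size is even. Proposition 3.2 and Lemma 3.4 now give part 1.

**Exact sampling.** Put $M_0=200(|A_S|+2)^6L^2$ and $\ell_0=\lceil\log_{32}(4M_0)\rceil$. For trial $i=1,2,\dots$, form $A_i$ by padding $A_S$ a total of $\ell_0+i$ times, doubling every node, and adding the nodes $1$ and $\kappa$. Then $|A_i|$ is even, $B_{A_i}\le0$ on $[1,\kappa]$, and
$$\sum_k|B_{A_i}(\lambda_k)|\le32^{-i}\,\Delta(A_S)/(4M_0).$$

By (2), both $q_{A_i}$ and $\lambda q_{A_i}$ are linear combinations of $1$ and the same $|A_i|/2$ resolvents. For a fresh $\xi\sim\mathcal N(0,I_d)$, that many queries therefore give both $x=q_{A_i}(\Lambda)\xi$ and $\Lambda x$. Accept $x$ with probability
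$$\exp\bigl(-\tfrac12(x^\top\Lambda x-\|\xi\|^2)\bigr).$$
This is at most $1$ because $\lambda q_{A_i}(\lambda)^2\ge1$ on $[1,\kappa]$. It is proportional to the ratio of the target density to the proposal density. Hence, given the pilot and the index of the accepting trial, the output has exactly the target law.

Given the pilot, trial $i$ accepts with probability
$$\prod_k\frac{1-|B_{A_i}(\lambda_k)|}{1+|B_{A_i}(\lambda_k)|}\ge1-\frac{32^{-i}\Delta(A_S)}{2M_0}.$$
Lemma E.1 gives $\mathbb P\bigl(\Delta(A_S)>32^iM_0\bigr)\le32^{-i}$. The number of trials $T$ thus satisfies $\mathbb P(T>2i)\le32^{-i}+2^{-i}$.

Trial $i$ costs $2|S|+L(\ell_0+i)+1\le C(|S|+L\log L)+Li$ queries. By (10) and Cauchy–Schwarz, the expected total is at most $C(R+L\log L)$. This proves part 2.

**The converse.** Stop the competing algorithm if it attempts more than $4\bar r$ queries. By Markov's inequality, this adds at most $1/4$ to its error, so $r^*(\Lambda,3/4)\le4\bar r$. Theorem 4.2 gives $R\le8\bar r+C_1L\log(LR)$ for a universal constant $C_1$. Since $C_1L\log R\le C_1L\log(2C_1L)+R/2$, we conclude that $R\le C(\bar r+L\log L)$. ∎
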